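# Covering Numbers Replace Coverage: Online Fine-Tuning of Accurate Diffusion Models on Lipschitz Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fine-tuning should find feasible, high-reward designs that a pre-trained diffusion model almost never generates. Existing regret guarantees assume an oracle that samples the reward-tilted model. Building this oracle from pre-trained samples costs the coverage coefficient, which can be exponential in $1/\alpha$, where $\alpha$ is the KL regularization strength. We show that for $L$-Lipschitz rewards the cost depends on the geometry of the feasible set instead.

We assume that the model has bounded support, that its denoiser and noised log-density are available with uniformly small error, and that its sampler can be run exactly. We give a branching sampler whose number of calls is nearly linear in the covering number of the support at scale $\alpha/L$, up to a logarithmic factor in the scale. The bound has no dependence on coverage or on the ambient dimension. Exact scores alone also suffice, with polynomial overhead and a weaker notion of accuracy. Lower bounds show that the covering number is unavoidable: on a set of box-counting dimension $k>0$, the optimal worst-case cost is $\alpha^{-k+o(1)}$. For Lipschitz optimistic reward models, the sampler gives an online algorithm with a regret guarantee that needs no planning oracle and queries only feasible designs.

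## 1 Introduction

A diffusion model trained on molecules, proteins or images describes which designs are feasible. Fine-tuning moves its mass toward feasible designs of high reward $r$. Under a KL penalty of strength $\alpha$, the optimal model is the tilt $\pi\propto p^{\mathrm{pre}}e^{r/\alpha}$. Uehara et al. (2024) proposed SEIKO, which learns this tilt from few reward queries by repeatedly fine-tuning on an optimistic reward model. Their guiding picture is a thin feasible manifold in a huge space, which the pre-trained model lets us explore.

Their theorem does not show that this exploration can be carried out, because it assumes that every fine-tuning problem is solved exactly. The designs that matter may have pre-trained probability $e^{-1/\alpha}$ and may lie in a separate component of the feasible set. For models accessed through samples, the running time must scale with coverage (Foster et al., 2025). For diffusion models, tilting is intractable in the worst case (Gupta et al., 2024). This leaves a basic question: *if the feasible set is small, can a diffusion model explore it efficiently, however rare its valuable parts are?*

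We answer yes for Lipschitz rewards and uniformly accurate models. Our sampler feeds the denoiser inputs that are much noisier than the level it is told to expect, which flattens the pre-trained probabilities. A branching process then restores the correct probabilities as the noise decreases.

Our main contribution is Theorem 1. Suppose the feasible set has radius $R$ and is covered by $N$ balls whose radius is $\alpha/L$ divided by a logarithmic factor. Under the access described in Assumption 1, the tilt by any $L$-Lipschitz reward can be sampled to KL error $\varepsilon$ with

$$N\cdot\operatorname{polylog}(N,\,LR/\alpha,\,1/\varepsilon)$$

calls. The set is unknown, and we assume no connectivity, smoothness, density lower bound or convexity. Theorem 2 uses this sampler to remove the planning oracle from online fine-tuning. Theorem 3 gives lower bounds. For rewards in $[0,1]$ and every compact feasible set, they determine the optimal cost up to a polynomial and a polylogarithmic factor.

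## 2 Related Works

**Online fine-tuning.** Uehara et al. (2024) bound regret by the accumulated uncertainty of the reward model. Zhao et al. (2025) obtain logarithmic KL-regularized regret with a planning oracle, and Ji et al. (2026) give nearly tight rates for finitely many arms. Our statistical arguments follow these works, Kleinberg et al. (2008) and Abbasi-Yadkori et al. (2011). We claim no new statistical rate. Our contribution is the planner.

**Complexity of tilting.** For arbitrary bounded models with exact scores, Moitra et al. (2026a,b) handle linear rewards and convex functions of a few linear forms. They also prove hardness for a rank-one concave quadratic with exponentially large coefficients. Bruna and Han (2024) treat linear inverse problems under conditions on the signal-to-noise ratio. Moitra et al. (2026a) ask which combinations of reward structure and model structure permit efficient algorithms. We answer this for Lipschitz rewards when the model structure is a constraint on the support.

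**Guidance and particle methods.** Evaluating a reward at the denoised point goes back to Chung et al. (2023). Wu et al. (2023) correct such approximations with particles, and Skreta et al. (2025) use particles to temper diffusion marginals. Branching as a search method appears in Aldous and Vazirani (1994). We use all of these ideas. What is new is the choice of intermediate measures, together with the proof that they dominate the target while having total mass close to $N$.

**Tempering.** Ge et al. (2018) sample Gaussian mixtures by simulated tempering, in time polynomial in the dimension, the radius and the inverse smallest weight. Our sampler also tempers a Gaussian mixture, but its number of calls depends on neither the dimension nor the weights. The total mass bounded in Lemma 1 is an exponential of the information radius of Sibson (1969).

## 3 Preliminaries

**Bandits.** Write $p=p^{\mathrm{pre}}$. Its support $\mathcal X_{\mathrm{pre}}\subset\mathbb R^d$ is the feasible set, and it lies in the ball of radius $R$ about the origin. A query at a feasible $x$ returns $r(x)\in[0,1]$ plus conditionally centered 1-sub-Gaussian noise. The value of a model $\mu$ is

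$$J_\alpha(\mu)=\mathbb E_\mu[r]-\alpha\,\mathrm{KL}(\mu\|p).$$

**Diffusion models.** Let $q_y(x)=\langle x,y\rangle-|x|^2/2$. For a noise precision $\tau>0$, define

$$\Phi_\tau(y)=\frac1\tau\log\int e^{\tau q_y}\,dp,\qquad p_{\tau,y}=e^{\tau(q_y-\Phi_\tau(y))}p,\qquad D_\tau(y)=\nabla\Phi_\tau(y).$$

Here $p_{\tau,y}$ is the posterior of $X\sim p$ given $X+\mathcal N(0,I/\tau)=y$, and the denoiser $D_\tau(y)$ is its mean. The noised model has score $\tau(D_\tau(y)-y)$. Its log-density is $\tau\Phi_\tau(y)-\tau|y|^2/2$ plus a constant.

Up to rescaling, the pre-trained sampler is the SDE $dY_t=D_t(Y_t/t)\,dt+dw_t$. Started from $Y_\tau=\tau y$, its output $\lim_t Y_t/t$ has law $p_{\tau,y}$. Thus we take the drift to be the true denoiser of the generated distribution, whereas Uehara et al. (2024) allow any drift.

**Notation.** $N_S(\rho)$ is the least number of closed balls of radius $\rho$ that cover $S$. The letter $C$ denotes absolute constants, which we do not optimize. We omit the subscript $\tau$ once it is fixed. All proofs are in Appendix B.

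## 4 Problem Statement: Fine-Tuning without a Planning Oracle

We are given an $L$-Lipschitz reward model $\hat r:\mathbb R^d\to\mathbb R$, and we want to sample $\pi\propto p\,e^{\hat r/\alpha}$ to accuracy $\varepsilon\in(0,1)$. We know $R$, $L$ and a pair $(\rho,N)$ with $N_{\mathcal X_{\mathrm{pre}}}(\rho)\le N$. We do not know the covering balls.

**Assumption 1 (Model access).** Two operations are available at the precision $\tau$ specified in (1) below.

- An *evaluation* at $y\in\mathbb R^d$ returns $m(y)$ and $\hat\Phi(y)$. These are fixed measurable functions that satisfy, for all $y$,
$$|m(y)-D(y)|\le\tau^{-1/2},\qquad |\hat\Phi(y)-\Phi(y)+\Phi(0)|\le\varepsilon/(8\tau).$$
- A *completion* at $y$ runs the pre-trained sampler from $y$ and returns a draw from $p_y$.

Completions are more expensive, so we define *work* as the number of evaluations plus $N$ times the number of completions. In our algorithm, each operation is accompanied by one call to $\hat r$.

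**Remark 1 (Samples and average accuracy do not suffice).** Let $d\ge2$ and $p=(1-\eta)\delta_0+\eta\delta_z$, where $\eta=e^{-1/\alpha}$ and $z$ is an unknown unit vector. For $\hat r=\min(1,|x|)$, the tilt gives $z$ mass at least $1/2$. Finding $z$ from samples of $p$ takes $\Omega(e^{1/\alpha})$ draws. The zero denoiser has mean squared error at most $e^{-1/\alpha}$ at every noise level, yet it reveals nothing about $z$. Under Assumption 1, Theorem 1 solves this example with $\operatorname{polylog}(1/\alpha,1/\varepsilon)$ calls.

## 5 Algorithm

Set $\lambda=L/\alpha$ and $f=(\hat r-\hat r(0))/\alpha$, and define

$$u=1+\lambda\rho+\log\frac N\varepsilon+\log\log(e+\lambda R),\qquad b=1+(\lambda^2\rho^2u)^{1/3},\qquad \tau=\frac{\lambda^2u}{b^2},\qquad \ell=1000u.\tag{1}$$

The time grid is $t_0=0$, $t_1=\min\{\tau,1/(\ell R^2)\}$ and $t_{k+1}=\min\{\tau,(1+\ell^{-2})t_k\}$. It ends at the first $H$ with $t_H=\tau$. Put

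$$\Delta_k=t_k-t_{k-1},\qquad B=e^{34b}(H+1),\qquad J=3B\log(10^4/\varepsilon).$$

For a scalar offset $c$, define the potential

$$\Psi_c(y)=\hat\Phi(y)+\frac{f(m(y))-c}{\tau}.$$

> **Algorithm 1: BRIO (BRanching with Inputs Over-noised)**
>
> 1. Choose $c$ once, by the calibration in Appendix A.
> 2. Start a tree with one particle at level $0$, with $y_0=m_0=0$.
> 3. For $k=1,\dots,H$, each particle at level $k-1$ independently draws $\xi_k\sim\mathcal N(\Delta_km_{k-1},\Delta_kI)$ and sets $y_k=(t_{k-1}y_{k-1}+\xi_k)/t_k$ and $m_k=m(y_k)$. It is replaced by $\mathrm{Poisson}(G_k)$ copies at level $k$, where
> $$G_k=\exp\Big(t_k\Psi_c(y_k)-t_{k-1}\Psi_c(y_{k-1})-\langle m_{k-1},\xi_k\rangle+\tfrac12\Delta_k|m_{k-1}|^2\Big).$$
> 4. Each particle at level $H$ draws a completion $x\sim p_{y_H}$. It is replaced by $\mathrm{Poisson}(G_{H+1})$ leaves labelled $x$, where $G_{H+1}=e^{f(x)-f(m_H)}$.
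> 5. Let $Z$ be the number of leaves. With probability $\min(1,Z/J)$, return the label of a uniformly chosen leaf. Otherwise go to Line 2.

### 5.1 Exploration Phase (Line 3)

A particle at time $t$ carries noise of variance $1/t$, while the denoiser is always called at variance $1/\tau$. A region of pre-trained mass $w$ therefore enters the population with weight about $w^{t/\tau}$, so rare regions compete almost equally at early times. Each covering ball contributes little to the expected population, which stays near $N$.

### 5.2 Output Phase (Lines 4–5)

The branching factors telescope. The mean measure of the leaves is therefore proportional to $\pi$, up to the error in $\hat\Phi$. The main difficulty is to show that this mean is not carried by rare, enormous trees. Once that is established, Line 5 turns the mean measure into a sample.

**Theorem 1 (Fine-tuning at the cost of a covering).** *Suppose $\mathcal X_{\mathrm{pre}}$ lies in the ball of radius $R$ and is covered by $N$ balls of radius $\rho\ge0$. Let $\hat r$ be $L$-Lipschitz, let Assumption 1 hold, and let $\delta\in(0,1)$. Set*

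$$Q=C\,N\,e^{40b}\,u^5\log^3(e+u\lambda R).$$

*Calibration takes work at most $Q\log(e/\delta)$. With probability at least $1-\delta$, it returns an offset for which each sample takes expected work at most $Q$ and the output law satisfies*

$$\hat\pi\le e^{\varepsilon}\pi.$$

*In particular, $\hat\pi$ is supported on $\mathcal X_{\mathrm{pre}}$, and both $\mathrm{KL}(\hat\pi\|\pi)$ and $\mathrm{TV}(\hat\pi,\pi)$ are at most $\varepsilon$.*

If $\rho\le\alpha/(L\sqrt u)$, then $b\le2$. In that case $Q$ is $N$ times a polylogarithm, and the number of completions is polylogarithmic. Coarser covers also work: $Q=N^{1+o(1)}$ whenever $\lambda\rho=o(\log N)$ and both $\lambda R$ and $1/\varepsilon$ are at most polynomial in $N$.

The two operations of Assumption 1 can be built from scores. This gives a result in the access model of Moitra et al. (2026a,b).

**Corollary 1 (Scores only).** *In Theorem 1, let $R\ge1$ and replace Assumption 1 by exact scores at all noise levels. With*

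$$N\,e^{Cb}\operatorname{poly}(d,R,\lambda,u,1/\varepsilon)$$

*calls to the score and to $\hat r$, one can produce a sample $\hat X$ that admits a coupling with $X\sim\pi$ such that $\mathbb P(|\hat X-X|>\varepsilon)\le7\varepsilon$.*

## 6 Regret Guarantees

We now place the sampler inside the online loop. In round $i=1,\dots,K$, we use past feedback to build an optimistic reward $\bar r^{(i)}:\mathbb R^d\to[0,1]$. We calibrate Algorithm 1 for $\bar r^{(i)}$ with failure probability $\delta/K$, and call its output law $p^{(i)}$. We then draw $x^{(i)}\sim p^{(i)}$ and request feedback there. Planning uses no feedback, and every queried design is feasible.

**Theorem 2 (Regret without a planning oracle).** *Let $p$ satisfy the assumptions of Theorem 1. Let $\mathcal E$ be the event that every $\bar r^{(i)}$ is $L$-Lipschitz and satisfies $\bar r^{(i)}\ge r$ on $\mathcal X_{\mathrm{pre}}$. Define*

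$$\mathcal S=\frac2K\Big(\sum_{i=1}^K(\bar r^{(i)}-r)^2(x^{(i)})+\log\frac1\delta\Big).$$

*There is an event $\mathcal E'\subseteq\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E')\le2\delta$ on which*

$$\max_\mu J_\alpha(\mu)-\frac1K\sum_{i=1}^KJ_\alpha(p^{(i)})\le\underbrace{\min\Big\{\sqrt{\mathcal S},\frac{\mathcal S}{2\alpha}\Big\}}_{\text{statistical error}}+\underbrace{2\alpha\varepsilon}_{\text{planning error}}.$$

*Moreover, $\mathbb E[\text{total work}\cdot\mathbf 1_{\mathcal E'}]\le2KQ\log(eK/\delta)$.*

In the next two cases the optimistic rewards are explicit, so no uncertainty oracle is needed either.

**Corollary 2 (Lipschitz and linear rewards).** *One can ensure $\mathbb P(\mathcal E)\ge1-\delta$, and that the following bounds hold with probability at least $1-\delta$.*

1. *If $r$ is $L$-Lipschitz on $\mathcal X_{\mathrm{pre}}$, then for any chosen $\eta>0$,*
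$$\mathcal S\le C\big(N_{\mathcal X_{\mathrm{pre}}}(\eta)\log^2(eK/\delta)/K+L^2\eta^2\big).$$
2. *Suppose $r=\langle\vartheta,\phi\rangle$ on $\mathcal X_{\mathrm{pre}}$ with $|\vartheta|\le1$, where $\phi:\mathbb R^d\to\mathbb R^{d_\phi}$ is known, $L_\phi$-Lipschitz and bounded in norm by $1$. Then we may take $L=CL_\phi\sqrt{d_\phi\log(eK/\delta)}$, and*
$$\mathcal S\le Cd_\phi^2\log^2(eK/\delta)/K.$$

In the second case, the covering number affects only computation. The amount of feedback does not depend on it.

**Remark 2 (The SEIKO update).** With proximal weight $\alpha(i-1)$ in round $i$, the update of Uehara et al. (2024) is the tilt of $p$ by the average of the first $i$ optimistic rewards. Averaging preserves the Lipschitz constant, so Theorem 1 also implements that update for Lipschitz optimistic rewards.

## 7 Lower Bounds

Fix a compact set $S$ in the ball of radius $R$. Call an algorithm *valid for $S$* if its output is within total variation $1/10$ of the tilt, for every $p$ supported in $S$ and every $L$-Lipschitz $\hat r:\mathbb R^d\to[0,1]$.

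**Theorem 3 (The covering number is necessary).** *Suppose $S$ contains $M\ge2$ points at pairwise distance at least $2(\alpha/L)\log M$, and that $\alpha\log M\le1$. Every valid algorithm has the following worst-case expected costs.*

1. *Even if it knows $p$, it evaluates $\hat r$ at least $0.03M-0.1$ times.*
2. *Even if it knows $\hat r$, it exchanges $\Omega(M)$ bits with the pre-trained model, whatever operations the model offers.*

Let $\mathrm{Cost}(S)$ be the least worst-case expected number of calls made by a valid algorithm. We count evaluations and completions at any precision, samples from $p$, and calls to $\hat r$.

**Corollary 3 (Optimal cost).** *Let $\kappa=\min\{1/\alpha,\ \inf_{\rho>0}[\log N_S(\rho)+L\rho/\alpha]\}$. Then*

$$e^{\kappa/4}/C-1\le\mathrm{Cost}(S)\le e^{C(1+\kappa)}\log^C(e+LR/\alpha).$$

*If $S$ has box-counting dimension $k>0$ and $L$ is fixed, then $\mathrm{Cost}(S)=\alpha^{-k+o(1)}$ as $\alpha\to0$.*

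## 8 Conclusion

For Lipschitz rewards, a uniformly accurate diffusion model can reach the rare parts of its feasible set at a cost set by the covering number of that set. This gives a computational justification for exploring the feasible manifold with a diffusion model.

The result has limits. The cost is exponential in the intrinsic dimension, as Theorem 3 shows it must be. The denoiser must be accurate on over-noised inputs, which ordinary training does not guarantee. The output is a sampler rather than a retrained network, and we have not tested it empirically.

## Impact Statement

This work is theoretical. Methods that reach rare outputs of a generative model could help both scientific design and the search for unwanted outputs.

## Appendix A: Implementation Details of Calibration

The ideal offset is

$$c^\star=\log\mathbb E_pe^f-\tau\Phi(0),\qquad |c^\star|\le c_{\max}:=\lceil\lambda R+\tau R^2/2\rceil.$$

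Let $W=Ne^{6b}(H+1)$ and $n=\lceil600B\rceil$. A *test* of $c$ grows $n$ independent trees using Lines 2–4. It stops and answers "dense" if its work is about to exceed $20nW$. It also answers "dense" if the trees have at least $n/4$ leaves in total. Otherwise it answers "sparse".

Calibration is a binary search over the integers in $[-c_{\max},c_{\max}]$, with $n_0=O(\log(e+u\lambda R))$ steps. Each step takes the majority of $\lceil C\log(en_0/\delta)\rceil$ tests of the midpoint. The midpoint becomes the lower endpoint if the majority is "dense", and the upper endpoint otherwise. When the endpoints are adjacent, we return the upper one.

## Appendix B: Proofs

### B.1 Preliminary

Let $\bar f=f-\log\mathbb E_pe^f$, so that $\pi=e^{\bar f}p$, and write $\Psi=\Psi_{c^\star}$. Assumption 1 gives

$$\tau\Psi(y)=\tau\Phi(y)+\bar f(m(y))+\zeta(y),\qquad|\zeta(y)|\le\varepsilon/8.\tag{2}$$

Put $\theta=\lambda^2/\tau=b^2/u$ and $\bar N=Ne^{b/2}$. From (1),

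$$1\le b\le2u,\qquad\tau\rho^2\le b,\qquad\log\bar N\le2u,\qquad\theta\le4u,\qquad\lambda\sqrt{\ell/\tau}\le32b.\tag{3}$$

Since $\tau\le u\lambda^2$,

$$H\le2+2\ell^2\log(1+\ell\tau R^2)=O(u^2\log(e+u\lambda R)).$$

Using $\log(e+\lambda R)\le e^u$, the same bound gives $H\le2+2\cdot10^6u^2(7+2u+2e^u)\le e^{18u}$.

Let $\gamma_t=\mathcal N(0,I/t)$. Then $e^{tq_y(x)}\gamma_t(dy)$ is the law $\mathcal N(x,I/t)$. For a probability measure $\mu$, the Gibbs variational principle gives

$$\Phi^{\mu}_{\tau'}(y):=\frac1{\tau'}\log\int e^{\tau'q_y}d\mu=\max_\nu\Big\{\mathbb E_\nu q_y-\frac{\mathrm{KL}(\nu\|\mu)}{\tau'}\Big\}.\tag{4}$$

**Lemma 1.** *If $\mu$ is supported on $N'$ balls of radius $\rho$ and $0<t\le\tau'$, then $\mathbb E_{\gamma_t}e^{t\Phi^\mu_{\tau'}}\le N'e^{\tau'\rho^2/2}$.*

*Proof.* Write $\mu$ as a mixture of at most $N'$ probability measures $\mu_j$, each supported in one ball. Subadditivity of $z\mapsto z^{t/\tau'}$ gives $e^{t\Phi^\mu_{\tau'}}\le\sum_je^{t\Phi^{\mu_j}_{\tau'}}$.

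If the ball of $\mu_j$ has center $a$, then $q_y(x)=q_y(a)+q_{y-a}(x-a)$. The factor $e^{tq_y(a)}$ shifts $\gamma_t$ by $a$, so we may assume $a=0$. By Jensen's inequality,

$$\mathbb E_{\gamma_t}e^{t\Phi^{\mu_j}_{\tau'}}\le\Big(\int\mathbb E_{\gamma_t}e^{\tau'\langle x,y\rangle}\mu_j(dx)\Big)^{t/\tau'}\le e^{\tau'\rho^2/2}.\qquad\square$$

Let $\bar\pi$ be the law of the midpoint of two independent draws from $\pi$. It is supported on $N^2$ balls of radius $\rho$. Set $\Phi_1=\Phi^\pi_\tau$ and $\Phi_2=\Phi^{\bar\pi}_{2\tau}$. For $0<t\le\tau$, Lemma 1 and (3) give the first two statements below, and Fubini's theorem gives the third:

$$\mathbb E_{\gamma_t}e^{t\Phi_1}\le\bar N,\qquad\mathbb E_{\gamma_t}e^{t\Phi_2}\le\bar N^2,\qquad\mathbb E_{\gamma_\tau}e^{\tau\Phi_1}=1.\tag{5}$$

Fix $y$ and let $F(\nu)=\mathbb E_\nu q_y-\mathrm{KL}(\nu\|\pi)/\tau$. By (4), $F(\nu)\le\Phi_1(y)$. We need two more facts about $F$.

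First, $\frac12(q_y(x)+q_y(x'))=q_y(\frac{x+x'}2)-\frac18|x-x'|^2$. By data processing, the law of the midpoint under $\nu\otimes\nu'$ has divergence at most $\mathrm{KL}(\nu\|\pi)+\mathrm{KL}(\nu'\|\pi)$ from $\bar\pi$. Hence (4) gives

$$\tfrac12\big(F(\nu)+F(\nu')\big)\le\Phi_2(y)-\tfrac18\mathbb E_{\nu\otimes\nu'}|x-x'|^2.\tag{6}$$

Second, $\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|p)-\mathbb E_\nu\bar f$. Hence

$$F(\nu)-\mathbb E_\nu\bar f/\tau\le\Phi(y),\quad\text{with equality at }\nu=p_y.\tag{7}$$

The next three lemmas show that the population is small, that the denoiser tracks the target, and that the population dominates the target.

**Lemma 2 (Small mass).** *For $0<t\le\tau$, $\mathbb E_{\gamma_t}e^{t\Psi}\le Ne^{6b}$. Moreover, $\mathbb E_{\gamma_\tau}e^{\tau\Psi}\le e^{6b}$.*

*Proof.* Let $v=\mathbb E_{p_y}|x-D(y)|^2$. The Lipschitz property and Assumption 1 give $\bar f(m(y))-\mathbb E_{p_y}\bar f\le\lambda\sqrt v+\sqrt\theta$. By (2) and (7),

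$$\Psi(y)\le F(p_y)+(\lambda\sqrt v+\sqrt\theta+1)/\tau.$$

We have $F(p_y)\le\Phi_1$, and (6) gives $F(p_y)\le\Phi_2-v/4$. Average these two bounds with weights $1-s$ and $s$, where $s=b/(2u)\le1$. Since

$$\frac{\lambda\sqrt v}\tau-\frac{sv}4\le\frac\theta{s\tau}=\frac{2b}\tau\qquad\text{and}\qquad\sqrt\theta+1\le2b,$$

we obtain $t\Psi\le(1-s)t\Phi_1+st\Phi_2+4b$.

Hölder's inequality and (5) now give the bound $\bar N^{1+s}e^{4b}$ for every $t$, and the bound $\bar N^{2s}e^{4b}$ for $t=\tau$. Finally, $\bar N^s\le e^b$ by (3). $\square$

**Lemma 3 (Tracking).** *Let $0<t\le\tau$, $X\sim\pi$ and $y\sim\mathcal N(X,I/t)$. Then $\mathbb P(t|X-m(y)|^2>\ell)\le e^{-23u}$.*

*Proof.* Define

$$T(y)=\frac1\tau\log\int e^{\tau[q_y(x)+|x-D(y)|^2/16]}\pi(dx)=\max_\nu\Big\{F(\nu)+\tfrac1{16}\mathbb E_\nu|x-D(y)|^2\Big\}.$$

By Jensen's inequality, $\mathbb Ee^{t|X-D(y)|^2/16}\le\mathbb E_{\gamma_t}e^{tT}$.

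For any $\nu$, let $w^2=\mathbb E_{\nu\otimes p_y}|x-x'|^2$, which is at least $\mathbb E_\nu|x-D(y)|^2$. By (7) and the Lipschitz property, $F(\nu)\le F(p_y)+\lambda w/\tau$. Combining this with (6),

$$F(\nu)\le\frac{F(\nu)+F(p_y)}2+\frac{\lambda w}{2\tau}\le\Phi_2-\frac{w^2}8+\frac{\lambda w}{2\tau}.$$

Therefore $T\le\Phi_2+\max_w\{\lambda w/(2\tau)-w^2/16\}=\Phi_2+\theta/\tau$. By (5) and (3),

$$\mathbb Ee^{t|X-D(y)|^2/16}\le e^\theta\bar N^2\le e^{8u}.$$

Since $t|X-m(y)|^2\le2t|X-D(y)|^2+2$, Markov's inequality bounds the probability by $\exp(8u-(\ell-2)/32)\le e^{-23u}$. $\square$

**Lemma 4 (Domination).** *For $0<t\le\tau$ and every $y$,*

$$\int_{\{t|x-m(y)|^2\le\ell\}}e^{tq_y(x)}\pi(dx)\le e^{32b+1/8}\,e^{t\Psi(y)}.$$

*Proof.* On the domain of integration, $\bar f(x)\le\bar f(m(y))+\lambda\sqrt{\ell/t}$. By Jensen's inequality, the integral is at most

$$\Big(\int_{\{t|x-m(y)|^2\le\ell\}}e^{\tau q_y+\bar f}\,dp\Big)^{t/\tau}\le\exp\Big(t\Phi(y)+\frac t\tau\bar f(m(y))+\frac{\lambda\sqrt{\ell t}}\tau\Big).$$

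Now apply (2) and (3). $\square$

### B.2 Proof of Theorem 1

**Step 1: mean measures.** Let $\mathbb W$ be the law under which the $\xi_k\sim\mathcal N(0,\Delta_kI)$ are independent. Under $\mathbb W$ we have $y_k\sim\gamma_{t_k}$. The proposal in Line 3 has density $\exp(\langle m_{k-1},\xi_k\rangle-\Delta_k|m_{k-1}|^2/2)$ relative to $\mathcal N(0,\Delta_kI)$. The factors $G_k$ cancel these densities and telescope. Hence the paths of level-$k$ particles have mean measure

$$e^{t_k\Psi_c(y_k)}\,\mathbb W(d\xi_{1:k}).$$

By Lemma 2, if $c\ge c^\star$, the expected work of one tree is at most $W=Ne^{6b}(H+1)$.

Define the *planted law* $P$ as follows: draw $X\sim\pi$, and then draw independent $\xi_k\sim\mathcal N(\Delta_kX,\Delta_kI)$. Given $X=x$, the density of $\xi_{1:k}$ relative to $\mathbb W$ is $e^{t_kq_{y_k}(x)}$. By Line 4 and (2), the leaves, recorded with their paths, have mean measure

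$$e^{c^\star-c}\,e^{\zeta(y_H)}\,P(d\xi_{1:H},dx).\tag{8}$$

Raising $c$ to $c'$ multiplies $G_k$ by $e^{-(c'-c)\Delta_k/\tau}$ for $k\le H$. By Poisson thinning, the tree for $c'$ can be realized as a subtree of the tree for $c$.

**Step 2: good leaves.** Let $\Lambda_k(x)$ be the density of $\mathcal N(\Delta_kx,\Delta_kI)$ relative to $\mathcal N(\Delta_km_{k-1},\Delta_kI)$, evaluated at $\xi_k$. Call $(\xi_{1:H},x)$ *good* if

$$t_k|x-m_k|^2\le\ell\quad\text{and}\quad\Lambda_k(x)\le e\qquad\text{for all }1\le k\le H.$$

Under $P$, given $X$ and the past, $\log\Lambda_k(X)$ has law $\mathcal N(\sigma^2/2,\sigma^2)$ with $\sigma^2=\Delta_k|X-m_{k-1}|^2$. If $k=1$, or if the first condition holds at $k-1$, the time grid ensures $\sigma^2\le1/\ell$. In that case $\Lambda_k(X)>e$ has conditional probability at most $e^{-\ell/8}$. Together with Lemma 3, this gives

$$P(\text{not good})\le H(e^{-23u}+e^{-\ell/8})\le2e^{-5u}\le\varepsilon/64.\tag{9}$$

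**Step 3: no single draw produces many good leaves on average.** Take $c=c^\star$. Let $U_k(\xi_{1:k})$ be the expected number of good leaves below a level-$k$ particle, and let $U_{H+1}=\mathbf 1_{\rm good}$. Then $U_{k-1}=\mathbb E[G_kU_k]$, where the expectation is over the particle's draw. We claim that

$$G_kU_k\le A:=e^{34b}\qquad(1\le k\le H+1).\tag{10}$$

For $k=H+1$, a good leaf has $G_{H+1}\le e^{\lambda\sqrt{\ell/\tau}}\le e^{32b}$. For $k\le H$, telescoping from level $k-1$ as in Step 1 gives

$$G_kU_k=e^{-t_{k-1}\Psi(y_{k-1})}\int e^{t_{k-1}q_{y_{k-1}}(x)}\,\Lambda_k(x)\;\mathbb E_P\big[e^{\zeta(y_H)}\mathbf 1_{\rm good}\,\big|\,X=x,\xi_{1:k}\big]\,\pi(dx).$$

The integrand vanishes unless $\Lambda_k(x)\le e$ and $t_{k-1}|x-m_{k-1}|^2\le\ell$. For $k=1$, the right side is at most $e^{9/8}$. For $k\ge2$, Lemma 4 bounds it by $e^{32b+5/4}$. This proves (10).

**Step 4: exponential tails.** Keep $c=c^\star$, and recall that $B=A(H+1)$. Let $Z_g$ be the number of good leaves in the tree. For a level-$k$ particle, let $1+\psi_k$ be the expectation of $(1+\frac1{2B})^{Z'}$, where $Z'$ counts the good leaves below it. The Poisson generating function gives

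$$1+\psi_{k-1}=\mathbb E\,e^{G_k\psi_k}.$$

We show by backward induction that $\psi_k\le\beta_kU_k$, where $\beta_k=1/(B+Ak)$. Equality holds at $k=H+1$. For the inductive step, use (10) and the inequality $e^z-1\le z/(1-z)$ for $0\le z<1$:

$$\psi_{k-1}\le\frac{\beta_k}{1-\beta_kA}\,\mathbb E[G_kU_k]=\beta_{k-1}U_{k-1}.$$

By (8), $U_0\le2$. Since $\log(1+\frac1{2B})\ge\frac1{3B}$, we conclude that

$$\mathbb E\big[e^{Z_g/(3B)}-1\big]\le2/B.$$

For $z\ge0$ and $\beta>0$, we have $z^2\le2\beta^{-2}(e^{\beta z}-1)$ and $(z-J)_+\le\beta^{-1}e^{-\beta J}(e^{\beta z}-1)$. Taking $\beta=1/(3B)$ gives

$$\mathbb EZ_g^2\le36B,\qquad\mathbb E(Z_g-J)_+\le6\cdot10^{-4}\varepsilon.\tag{11}$$

By the subtree coupling, (11) also holds for every $c\ge c^\star$.

**Step 5: calibration.** At $c=c^\star$, (8) and (9) give $\mathbb EZ_g\ge3/4$. By (11) and Chebyshev's inequality, $n$ trees have fewer than $n/4$ leaves with probability at most $144B/n\le1/4$. By the subtree coupling, a test of any $c\le c^\star$ therefore answers "dense" with probability at least $3/4$.

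If $c\ge c^\star+4$, Markov's inequality bounds the probability of "dense" by $1/20+4e^{-4+1/8}\le1/4$.

With probability at least $1-\delta$, every majority vote taken in these two ranges is correct. The upper endpoint then stays at least $c^\star$, and the lower endpoint stays below $c^\star+4$. The returned offset thus satisfies

$$\omega:=e^{c^\star-c}\in[e^{-5},1].$$

Each test takes work $O(Ne^{40b}H^2)$. Since $\log n_0=O(u)$, the total is at most $Q\log(e/\delta)$.

**Step 6: the output law.** Fix such an offset. By (8), (9) and (11),

$$\mathbb E\min(Z,J)\ge\mathbb EZ_g-\mathbb E(Z_g-J)_+\ge\omega e^{-\varepsilon/8}\Big(1-\frac\varepsilon{64}\Big)-6\cdot10^{-4}\varepsilon\ge\omega\Big(1-\frac\varepsilon4\Big).$$

For a measurable set $V$, let $Z(V)$ count the leaves with label in $V$. With the convention $0/0=0$, Line 5 and (8) give

$$\hat\pi(V)=\frac{\mathbb E[\min(Z,J)\,Z(V)/Z]}{\mathbb E\min(Z,J)}\le\frac{\mathbb EZ(V)}{\omega(1-\varepsilon/4)}\le\frac{e^{\varepsilon/8}\pi(V)}{1-\varepsilon/4}\le e^\varepsilon\pi(V).$$

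Each tree is accepted with probability at least $1/(200J)$. By Wald's identity, the expected work per sample is at most $200JW\le Q$. $\square$

### B.3 Proof of Corollary 1

We use the following result of Chen et al. (2023), in the form stated by Moitra et al. (2026a, Section 2). A distribution supported in the ball of radius $R\ge1$ can be sampled to $W_2$ error $\varepsilon'$ in time $\operatorname{poly}(d,R,1/\varepsilon')$, given its exact scores at all noise levels.

**Evaluations.** Take $m=D$. We have $\Phi(y)-\Phi(0)=\int_0^1\langle D(sy),y\rangle\,ds$. The integrand is nondecreasing because $\Phi$ is convex, and its range has length at most $2R|y|$. A Riemann sum with $1+\lceil16\tau R|y|/\varepsilon\rceil$ terms is therefore a valid $\hat\Phi$.

**Truncation.** First consider the run with exact completions and $\delta=\varepsilon$. Its output is within total variation $2\varepsilon$ of $\pi$. We make three changes, returning $0$ whenever the run aborts.

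1. Abort at work $T=Q\log(e/\varepsilon)+Q/\varepsilon$.
2. Abort if a standard Gaussian vector used in Line 3 has norm above $g=\sqrt d+\sqrt{2\log(T/\varepsilon)}$.
3. Cap every count in Line 4 at $n'=\lceil400J/\varepsilon\rceil$.

Outside the event that calibration fails, each change alters the run with probability at most $\varepsilon$. For the first two, this follows from Markov's inequality and Gaussian concentration. The third does not affect the tests because $n'\ge n$, and the sampling phase creates at most $400J$ leaves in expectation.

After these changes, $|y_k|\le R+g\sqrt{H/t_1}$. Each evaluation therefore uses $\operatorname{poly}(d,u,\lambda R,1/\varepsilon)$ scores.

**Completions.** The denoiser of $p_y$ at precision $s$ is $z\mapsto D_{\tau+s}\big((\tau y+sz)/(\tau+s)\big)$. The cited result thus gives approximate completions $x'$, which we couple to exact completions $x$ so that $\mathbb E|x-x'|\le\varepsilon'$.

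By thinning, Poisson variables with means $G$ and $G'$, both capped at $n'$, can be coupled to differ with probability at most $n'|\log(G/G')|$. In Line 4 this is at most $n'\lambda|x-x'|$. There are at most $T/N$ completions, so we choose

$$\varepsilon'=\frac{\varepsilon^2N}{Tn'(1+\lambda)}.$$

Except with probability $2\varepsilon$, all counts then agree and all coupled completions are within distance $\varepsilon$. The failure probabilities sum to $7\varepsilon$. Finally, $1/\varepsilon'\le e^{Cb}\operatorname{poly}(u,\lambda,R,1/\varepsilon)$, which gives the stated cost. $\square$

### B.4 Proof of Theorem 2

Consider a round in which $\bar r=\bar r^{(i)}$ is Lipschitz and optimistic, and in which calibration succeeds. Let $\pi$ be the tilt by $\bar r$, and let $w=\bar r-r$, so that $w\ge0$ on $\mathcal X_{\mathrm{pre}}$. The variational principle gives

$$\max_\mu J_\alpha(\mu)-J_\alpha(p^{(i)})=\alpha\,\mathrm{KL}(p^{(i)}\|\pi)+\mathbb E_{p^{(i)}}w+\alpha\log\mathbb E_\pi e^{-w/\alpha}.$$

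The first term is at most $\alpha\varepsilon$. Since $\log z\le z-1$ and $\mathrm{TV}(p^{(i)},\pi)\le\varepsilon$, the last term is at most $\alpha(\mathbb E_{p^{(i)}}e^{-w/\alpha}-1+\varepsilon)$. Using $z-1+e^{-z}\le\min(z,z^2/2)$ for $z\ge0$, the gap is at most

$$2\alpha\varepsilon+\mathbb E_{p^{(i)}}\min\{w,w^2/(2\alpha)\}.\tag{12}$$

Let $X_i=(\bar r^{(i)}-r)^2(x^{(i)})\in[0,1]$, and let $\bar X_i$ be its conditional mean just before $x^{(i)}$ is drawn. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_i(\bar X_i/2-X_i)$ is a supermartingale. Hence $\frac1K\sum_i\bar X_i\le\mathcal S$ with probability at least $1-\delta$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which this inequality holds and all calibrations succeed. Averaging (12) and applying the Cauchy–Schwarz inequality proves the regret bound. The Lipschitz property and the success of calibration in round $i$ are both decided before that round's sample is drawn. The work bound therefore follows from Theorem 1. $\square$

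### B.5 Proof of Corollary 2

**Lipschitz rewards.** Assign each queried design to the earliest anchor within distance $2\eta$. If there is none, make the design a new anchor. Anchors are feasible and more than $2\eta$ apart, so there are at most $N'=N_{\mathcal X_{\mathrm{pre}}}(\eta)$ of them.

Let anchor $a_j$ have $n_j$ past observations with mean $\bar o_j$, and set $\iota=\log(2K^2/\delta)$. Define $\bar r^{(i)}(x)$ by clipping

$$\min_j\Big\{\bar o_j+\sqrt{2\iota/n_j}+2L\eta+L|x-a_j|\Big\}$$

to $[0,1]$, with $\bar r^{(1)}=1$. This function is $L$-Lipschitz.

Each assignment is made before the corresponding noise is seen. A sub-Gaussian martingale bound and a union bound over $(j,n_j)$ show that, with probability at least $1-\delta$, every noise average is at most $\sqrt{2\iota/n_j}$ in absolute value. On this event, $\bar r^{(i)}\ge r$ on $\mathcal X_{\mathrm{pre}}$.

A query assigned to an existing anchor has error at most $2\sqrt{2\iota/n_j}+8L\eta$, and a new anchor has error at most $1$. The squared errors thus sum to at most

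$$N'+16\iota N'(1+\log K)+128KL^2\eta^2.$$

**Linear rewards.** Let $\Sigma_i=I+\sum_{j<i}\phi(x^{(j)})\phi(x^{(j)})^\top$, and let $\hat\vartheta_i$ be the ridge estimator. Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11) prove two facts. With probability at least $1-\delta$, for all $i\le K$,

$$\|\hat\vartheta_i-\vartheta\|_{\Sigma_i}\le\chi:=1+\sqrt{2\log(1/\delta)+d_\phi\log(1+K/d_\phi)}.$$

In addition, $\sum_i\|\phi(x^{(i)})\|^2_{\Sigma_i^{-1}}\le2d_\phi\log(1+K/d_\phi)$.

Define $\bar r^{(i)}$ by clipping $\langle\hat\vartheta_i,\phi\rangle+\chi\|\phi\|_{\Sigma_i^{-1}}$ to $[0,1]$. On the event above, this function is $(1+2\chi)L_\phi$-Lipschitz, and $0\le\bar r^{(i)}-r\le2\chi\|\phi\|_{\Sigma_i^{-1}}$ on $\mathcal X_{\mathrm{pre}}$. Summing the squares proves the claim. $\square$

### B.6 Proof of Theorem 3

Let $s_1,\dots,s_M$ be the separated points, and define

$$r_j(x)=(\alpha\log M-L|x-s_j|)_+.$$

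These functions are $L$-Lipschitz, take values in $[0,1]$, and are positive on disjoint open balls.

**Part 1.** Let $p$ be uniform on the $M$ points. The tilt by $r_j$ gives $s_j$ mass $M/(2M-1)\ge1/2$. Suppose a valid algorithm makes at most $q$ reward evaluations in expectation. On input $r_j$, with probability at least $0.3$, it outputs $s_j$ after at most $10q$ evaluations.

Now run the algorithm on the zero reward with the same randomness, and allow it $10q$ evaluations. Its queries and its output meet at most $10q+1$ balls. The run on $r_j$ agrees with this run until it first meets ball $j$. So this run meets each ball with probability at least $0.3$, which gives $0.3M\le10q+1$.

**Part 2.** Deciding with bounded error whether two parties' sets $I,I'\subseteq[M-1]$ intersect requires $\Omega(M)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992).

The first party takes $p$ uniform on $\{s_j:j\in I\cup\{M\}\}$ and answers the calls to the model. The second party runs the algorithm with $\hat r=\max_{j\in I'}r_j$, which is zero if $I'$ is empty. The tilt gives $\{s_j:j\in I'\}$ mass at least $1/2$ if the sets intersect, and mass zero otherwise.

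Stop the run at ten times its worst-case expected communication. The output then lands in $\{s_j:j\in I'\}$ with probability at least $0.3$ in the first case, and at most $0.1$ in the second. A constant number of repetitions decides whether the sets intersect. $\square$

### B.7 Proof of Corollary 3

**Upper bound.** If $\kappa=1/\alpha$, use rejection sampling from $p$. Otherwise choose $\rho$ with $\log N_S(\rho)+\lambda\rho\le\kappa+1$. Apply Theorem 1 with $\varepsilon=\delta=1/30$, and abort the sampling phase at work $30Q$. The resulting algorithm is valid. We have $Q\le e^{Cu}$ and $u\le C+\kappa+\log\log(e+\lambda R)$, which gives the bound.

**Lower bound.** For $\rho_0=\kappa/(2\lambda)$, the definition of $\kappa$ gives $\log N_S(\rho_0)\ge\kappa/2$. A maximal $\rho_0$-separated subset of $S$ is a $\rho_0$-cover, so it has at least $e^{\kappa/2}$ points. Apply Theorem 3 with $M=\lfloor e^{\kappa/4}\rfloor$. If $M<2$, the claimed bound is trivial.

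**Box-counting dimension.** Here $N_S(\rho)=\rho^{-k+o(1)}$ as $\rho\to0$. Taking $\rho=1/\lambda$ gives $u=O(\log\lambda)$ and $b=O(\log^{1/3}\lambda)$, so $Q=\lambda^{k+o(1)}$.

Conversely, fix $0<k'<k$ and let $M=\lfloor\lambda^{k'}\rfloor$. For small $\alpha$, we have $N_S(2\lambda^{-1}\log M)\ge M$ and $\alpha\log M\le1$. Theorem 3 then gives $\mathrm{Cost}(S)=\Omega(\lambda^{k'})$. Letting $k'\to k$ completes the proof. $\square$
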